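# Limits to identifying species network features when coalescent parameters vary across loci

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baños showed that quartet concordance factors generically identify an unrooted binary level-1 network, except for its 2-cycles, its 3-cycles and the hybrid nodes of its 4-cycles. We prove that this theorem is exactly optimal when the numerical parameters may vary across loci. It remains true for generic finite mixtures. Conversely, if two networks differ only in the excepted features, each is imitated by mixtures on the other, on an open set of parameters. Arbitrarily small edge-specific variation in lengths suffices. We also construct a mixture on a 2-cycle that imitates an edge for all sample sizes at once, and show that 2-cycles are the only feature of a level-1 network that a mixture can hide from rooted gene trees with two genes per taxon. With fixed parameters, we construct chains of 2-cycles that quintet concordance factors cannot detect.

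## 1 Introduction

Hybridization and incomplete lineage sorting both cause gene trees to differ along a genome. The network multi-species coalescent (NMSC) model [13] describes their joint effect. Its numerical parameters are edge lengths, in generations divided by effective population size, and hybridization parameters. Solís-Lemus and Ané [14] proposed inferring networks under this model from the frequencies of gene tree quartets, called concordance factors (CFs).

Baños [4] proved that, for generic parameters, CFs identify the network $\widetilde{\mathcal N}$ obtained from an unrooted level-1 network by suppressing 2- and 3-cycles and forgetting the hybrid nodes of 4-cycles. His proof uses only linear equalities and inequalities among CFs. Allman, Baños, Garrote-López and Rhodes [1] went further with polynomials of higher degree. With two genes per taxon, they generically detect 3-cycles and locate the hybrid nodes of 4-cycles. Cummings et al. [8] obtain more features from quintets, for networks without 2-cycles.

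These results assume that all loci share the same parameters. However, effective population size varies along a genome [7], and hybridization parameters are sometimes modeled as locus-specific [16]. The gene tree distribution is then a mixture of NMSC distributions on one network. We ask what such a mixture determines about that network.

The main result, Theorem 1 of Section 6, is that for binary level-1 networks the answer for CFs is precisely $\widetilde{\mathcal N}$. Baños's theorem survives generic mixing. On the other hand, any two networks with the same $\widetilde{\mathcal N}$ are confounded on an open set of parameters, however many individuals are sampled. The later improvements from CFs therefore depend on the homogeneity of loci. It also follows that, in the original model, linear conditions on CFs cannot generically identify more than $\widetilde{\mathcal N}$.

Section 7 concerns larger gene trees. Two rooted binary level-1 networks carry mixtures with the same distribution of rooted gene tree topologies, for every sample, if and only if they differ only in 2-cycles (Theorem 2). Without the level-1 hypothesis, a species tree can be imitated on any given sample by a mixture on a network with no internal cut edge (Theorem 3). Even without mixing, suitable chains of 2-cycles are invisible to quintets (Theorem 4). Unlike Theorem 1, these constructions use special parameters on the imitating network. They limit identifiability at *every* parameter value, which is studied for substitution models in [6], and do not conflict with generic results such as [3].

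Confounding by mixtures, and its duality with linear tests, are known for substitution models on trees [12, 15]. The mixtures in [2] vary the substitution process rather than the NMSC parameters. Our construction for 2-cycles adapts a classical idea: conditioned on the frequency of an allele, the coalescent becomes a structured coalescent [5, 11].

Sections 2 and 3 set out the networks and the model. Section 4 factors CFs into local contributions, and Section 5 matches the contributions of small cycles. Section 6 proves the main result, and Section 7 gives the further results. One lemma is proved in the Appendix.

## 2 Phylogenetic networks

We follow the terminology of [4]. A **rooted network** $\mathcal N^+$ is binary, may have parallel edges, and has leaf set $X$ with $|X|\ge4$. It is **level-1** if no two cycles of its undirected graph share an edge.

Its parameter space $\Theta(\mathcal N^+)$ assigns a length $t\in(0,\infty)$ to each edge, and probabilities $\gamma$ and $\delta=1-\gamma$ in $(0,1)$ to the two edges entering each hybrid node. We call $e^{-t}$ the **edge probability**.

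The MRCA is the lowest node lying on every path from the root to a leaf. The **unrooted network** $\mathcal N^-$ results from deleting everything above the MRCA, undirecting the non-hybrid edges and suppressing the MRCA. Deleting the edges of a cycle partitions $X$ into the **blocks** of that cycle. To **suppress** a cycle is to contract it to a node, and then to suppress that node if it has degree two.

**Definition 1.** Let $\mathcal N^+$ be level-1.

- $\mathcal N^\circ$ is $\mathcal N^-$ with its 2-cycles suppressed.
- $\widetilde{\mathcal N}$ is $\mathcal N^\circ$ with its 3-cycles suppressed and its 4-cycles undirected.
- $\mathcal N^\flat$ is the rooted network obtained from $\mathcal N^+$ by deleting everything above the MRCA and suppressing all pairs of parallel edges.

The part above the MRCA is a chain of 2-cycles [4]. Thus $\mathcal N^+$ arises from $\mathcal N^\flat$ by inserting 2-cycles in cut edges and above the root.

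**Definition 2.** Cut every cut edge of a metric unrooted level-1 network at its midpoint. The components are its **pieces**, and the half-edges are **stubs**. We regard a piece as a network whose leaves are the ends of its stubs.

A piece contains one leaf, one internal node lying on no cycle, or one cycle. Two pieces with the same labeled stubs are **interchangeable** if both have three stubs, or if both contain 4-cycles with the same circular order. If $\widetilde{\mathcal N}=\widetilde{\mathcal M}$, corresponding pieces of $\mathcal N^\circ$ and $\mathcal M^\circ$ are interchangeable or have identical topologies.

## 3 The network multi-species coalescent model and its mixtures

Finitely many genes are sampled from each taxon, and their lineages are traced toward the root. Within an edge, each pair coalesces at rate 1. At a hybrid node, lineages choose parents independently. An infinite edge lies above the root. Lineages present at the same point are exchangeable. All gene trees below are topological.

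For four genes, $CF_{AB|CD}$ is the probability that their unrooted gene tree is $AB|CD$. Sampling two genes from a taxon is equivalent to replacing it by a cherry. If three of the genes come from one taxon, all three CFs are $1/3$.

We use the following results of Baños. Part (d) is stated in this form in [2, Lemma 1].

**Lemma 1** ([4]). *Let $\mathcal N^+$ be a metric level-1 network.*

*(a) Its CFs depend only on the metric network $\mathcal N^-$.*

*(b) If the unrooted network induced on four taxa has a 4-cycle, the quartet pairing non-adjacent taxa has strictly the smallest CF. For generic parameters the three CFs are distinct.*

*(c) Otherwise, suppressing the cycles of the induced network leaves a tree $ab|cd$, and $CF_{AC|BD}=CF_{AD|BC}$. Moreover, $CF_{AB|CD}$ is strictly larger if the induced network has no 3-cycle with two taxa below its hybrid node.*

*(d) $\widetilde{\mathcal N}$ is determined by the induced four-taxon networks, with 2- and 3-cycles suppressed and all directions forgotten.*

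**Definition 3.** A **mixture** on $\mathcal N^+$ is a probability measure on $\Theta(\mathcal N^+)$. Each locus draws its parameters from this measure and then follows the NMSC. A **finite** mixture is supported on finitely many points, its **classes**. It has **spread at most $\eta$** if all classes have the same hybridization parameters, and the lengths of any one edge in two classes differ by a factor of at most $1+\eta$.

Different edges may vary separately. We do not require a class to rescale all edges by a common factor.

## 4 Computing quartet concordance factors

When $CF_{AC|BD}=CF_{AD|BC}$, write $z(AB|CD)=3CF_{AC|BD}$. The three CFs are then $(1-2z/3,\ z/3,\ z/3)$. On a quartet tree, $z$ is the probability of the internal edge.

Versions of the next lemma are implicit in [1, 3, 4]. A proof is given in the Appendix.

**Lemma 2.** *Sample four genes on a metric unrooted level-1 network. Cut it at an interior point $c$ of a cut edge, obtaining networks $\mathcal N_1$ and $\mathcal N_2$. On each of these, sample the genes of the other side at the new leaf $c$.*

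*(a) If at least three genes were on the side of $\mathcal N_1$, the CFs equal those of $\mathcal N_1$.*

*(b) If $c$ separates $A,B$ from $C,D$, then $z(AB|CD)$ is defined and is the product of its values on $\mathcal N_1$ and $\mathcal N_2$.*

Given four genes and a piece, move each gene to the end of the stub through which it is reached.

**Proposition 1.** *For any four genes, one of the following holds.*

1. *Three come from one taxon, and the CFs are $1/3$.*
2. *They lie in four blocks of one cycle, and the CFs are those of its piece.*
3. *A cut edge separates them into two pairs, and $z$ is the product of its values on the pieces.*

*Proof.* Suppose no cut edge separates the genes into pairs. Contract all cycles and direct each edge toward the side with at least three genes. The sink is either a leaf, giving case 1, or a node with at most one gene on each branch, giving case 2.

The formulas follow by repeated use of Lemma 2. A piece discarded by part (a) has three genes at one end, so it has $z=1$. ∎

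A 2-cycle with edge probabilities $h_1,h_2$ matters only in case 3. There it can only contribute the factor $\gamma^2h_1+\delta^2h_2+2\gamma\delta\in(0,1)$, so it acts as an edge [1, 14]. This defines a continuous map $\Theta(\mathcal N^+)\to\Theta(\mathcal N^\circ)$ preserving all CFs.

**Lemma 3.** *This map has a continuous right inverse. Under it, lengths in cycles of $\mathcal N^\circ$ are kept or halved, their hybridization parameters are kept, and new hybridization parameters equal $1/2$. All other lengths depend only on the lengths of cut edges of $\mathcal N^\circ$.*

*Proof.* If a cut edge of length $t$ must carry $j$ 2-cycles, give all their edges length $t/(j+1)$. Their combined factor exceeds $e^{-t}$, so the remaining length is positive. Divide it equally among the $j+1$ connecting edges. Place the MRCA at the midpoint of its edge, and use fixed parameters above it. ∎

### 4.1 Local vectors

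Let the stubs of a piece $P$ have edge probabilities $\ell_i$. We write $ii$ for two genes sampled at the end of stub $i$, and put $y_{ij}=z(ii|jj)$.

If $P$ has three stubs, put $m_i=z(ii|jk)$ and define its **local vector** to be
$$V(P)=(m_i;\ y_{ij})\in\mathbb R^6 .$$

If $P$ contains a 4-cycle, number its stubs $1,2,3,4$ in circular order. Let $i'$, $i''$ and $i^*$ be the partners of $i$ in $12|34$, $14|23$ and $13|24$, respectively. Put
$$w_1=CF_{12|34}-CF_{13|24},\qquad w_2=CF_{14|23}-CF_{13|24},$$
$$m_i=z(ii|i'i''),\qquad u_i=m_i-z(ii|i''i^*),\qquad v_i=m_i-z(ii|i'i^*),$$
and define
$$V(P)=(w_1,w_2;\ m_i,u_i,v_i;\ y_{ij})\in\mathbb R^{20}.$$

All CFs of $P$ are affine functions of $V(P)$, and these functions are the same for interchangeable pieces. In both cases, $m_i/\ell_i$ and $y_{ij}/(\ell_i\ell_j)$ are positive and do not depend on the stubs. They are polynomials in $\gamma$ and the edge probabilities of the cycle. They equal 1 if there is no cycle or if all its lengths are zero.

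**Example 1.** Let the hybrid node of a 4-cycle be at stub 1. Let the hybrid edges from nodes 2 and 4 have hybridization parameters $\gamma,\delta$ and edge probabilities $h_1,h_2$. Let the edges $23$ and $34$ have probabilities $x_1,x_2$.

With at most one gene at stub 1, a CF is a weighted average over two trees. With two genes at stub 1 and one at each of two other stubs, the induced network has a 3-cycle. The formula of [4] then gives
$$z=\ell_1\big(\gamma^2h+\delta^2h'+\gamma\delta(3-x)\big),$$
where $h,h'$ are the probabilities of its hybrid edges and $x$ is that of its third edge. We obtain $w_1=\gamma(1-x_1)$, $w_2=\delta(1-x_2)$, and:

| $i$ | $m_i/\ell_i$ | $u_i/\ell_i$ | $v_i/\ell_i$ |
|---|---|---|---|
| 1 | $\gamma^2h_1+\delta^2h_2+\gamma\delta(3-x_1x_2)$ | $(\gamma h_1+\delta x_2)w_1$ | $(\delta h_2+\gamma x_1)w_2$ |
| 2 | $\gamma+\delta x_1$ | $w_1$ | $x_1w_2$ |
| 3 | $1$ | $w_1$ | $w_2$ |
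| 4 | $\delta+\gamma x_2$ | $x_2w_1$ | $w_2$ |

The permutations $(12)(34)$, $(14)(23)$ and $(13)(24)$ preserve all three quartets. Applying them to the rows gives the table for the other positions of the hybrid node.

## 5 Imitating small cycles

Two classes of loci can already move a hybrid node.

**Example 2.** Take five taxa, with one gene each. Attach a cherry to node 2 of a 4-cycle by an edge of probability $\ell_2$, and one taxon to each other node. The CFs are determined by $(w_1,w_2,m_2,u_2,v_2)$.

Let node 1 be hybrid, with $\gamma=1/2$, and mix equally the classes
$$(\ell_2,x_1,x_2)=(0.8,\,0.8,\,0.32)\quad\text{and}\quad(0.4,\,0.4,\,0.72).$$
Example 1 gives $(0.2,\,0.24,\,0.5,\,0.1,\,0.12)$. The same vector arises without mixing when node 4 is hybrid, with $\gamma=1/2$ and $(\ell_2,x_1,x_2)=(0.5,\,0.6,\,0.52)$.

For the general case, we use the fact that the condition $p\in\operatorname{int}\operatorname{conv}\{p_1,\dots,p_r\}$ persists under small changes in all the points.

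**Lemma 4.** *Let the coordinates of $L:\mathbb R^k\to\mathbb R^d$ be distinct nonconstant square-free monomials. If $a$ is the center of a box with vertex set $\mathcal V$, then $L(a)\in\operatorname{int}\operatorname{conv}L(\mathcal V)$.*

*Proof.* An affine function vanishing on $L(\mathcal V)$ pulls back to a polynomial of degree at most one in each variable that vanishes on $\mathcal V$. Such a polynomial is zero. Hence $L(\mathcal V)$ affinely spans $\mathbb R^d$. Since $L(a)$ is the uniform average of $L$ over $\mathcal V$, it is an interior point. ∎

**Proposition 2.** *Let $P$ be a metric piece, let $P'$ be interchangeable with it, and let $\eta>0$. Obtain $P_\varepsilon$ by multiplying the lengths in the cycle of $P$, if there is one, by $\varepsilon$. For all small $\varepsilon>0$, $V(P_\varepsilon)$ is interior to the convex hull of the local vectors of finitely many metrics on $P'$. These metrics have spread at most $\eta$, and their stub lengths are within a factor $1+\eta$ of those of $P$.*

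*Proof.* Suppose $P$ has a 4-cycle, whose non-hybrid edges have lengths $t_1,t_2$. Put $\omega_1=\gamma t_1$ and $\omega_2=\delta t_2$. Divide the coordinates $w,u,v$ by $\varepsilon$. By Example 1, the rescaled $V(P_\varepsilon)$ converges to
$$L(\ell,\omega)=(\omega_1,\omega_2;\ \ell_i,\ \ell_i\omega_1,\ \ell_i\omega_2;\ \ell_i\ell_j).$$
This limit does not depend on which node is hybrid.

Choose a small box centered at $(\ell,\omega)$. For each vertex $(\bar\ell,\bar\omega)$, give $P'$ the stub probabilities $\bar\ell_i$ and the non-hybrid lengths $\varepsilon\bar\omega_1/\gamma$ and $\varepsilon\bar\omega_2/\delta$. Copy $\gamma$ and the hybrid edge lengths from $P_\varepsilon$. The rescaled local vector converges to $L(\bar\ell,\bar\omega)$. Lemma 4 now gives the interior condition for small $\varepsilon$, and a small enough box gives the bounds involving $\eta$.

With three stubs, use $L(\ell)=(\ell_i;\ \ell_i\ell_j)$ without rescaling. If $P'$ has a cycle, give it $\gamma=1/2$ and edges of length $\varepsilon$. ∎

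Cycles with arbitrary parameters can also be imitated, provided the stubs are long.

**Proposition 3.** *Let $P$ be a metric piece and let $P'$ be interchangeable with it. Obtain $P^\varepsilon$ by multiplying each $\ell_i$ by $\varepsilon$. For all small $\varepsilon>0$, $V(P^\varepsilon)$ is interior to the convex hull $\mathcal K$ of the local vectors of $P'$.*

*Proof.* Consider 4-cycles first. Divide $m,u,v$ by $\varepsilon$ and $y$ by $\varepsilon^2$. This carries $V(P^\varepsilon)$ to $V(P)$, which lies in the open set
$$\Omega=\{w_1,w_2>0,\ \ w_1+w_2<1,\ \ u_i,v_i>0,\ \ u_i+v_i<m_i,\ \ y_{ij}>0\}.$$
Indeed, the four values of $(m_i-u_i-v_i)/\ell_i$ in Example 1 are
$$\gamma^2h_1x_1+\delta^2h_2x_2+\gamma\delta(3-x_1-x_2+x_1x_2),\quad x_1(\gamma+\delta x_2),\quad \gamma x_1+\delta x_2,\quad x_2(\delta+\gamma x_1).$$

Let $W=\{(0,0),(1,0),(0,1)\}$. Letting parameters tend to 0 or 1 shows that $\overline{\mathcal K}$ contains the following vectors, in which unlisted coordinates are zero:

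- for $w\in W$, the vector with first coordinates $w$;
- for $w\in W$ and a stub $i$, the vector with first coordinates $w$ and $(m_i,u_i,v_i)=(1,w)$;
- for stubs $i\ne j$, the vector with $m_i=m_j=y_{ij}=1$.

Take any point of $\Omega$, and write its coordinates $(m_i,u_i,v_i)$ as $\sum_{w\in W}a_{i,w}(1,w)$ with $a_{i,w}>0$. Give vectors of the second kind weights $\varepsilon a_{i,w}$, and those of the third kind weights $\varepsilon^2y_{ij}$. Distribute the remaining weight over the first kind so that their average has the prescribed $(w_1,w_2)$. After rescaling, this combination is within $O(\varepsilon)$ of the chosen point.

Apply this to the vertices of a simplex in $\Omega$ containing $V(P)$ in its interior. For small $\varepsilon$ we get $V(P^\varepsilon)\in\operatorname{int}\overline{\mathcal K}=\operatorname{int}\mathcal K$. For three stubs, omit $w,u,v$ throughout. ∎

## 6 Identifying cycles from mixtures

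Call a mixture on a level-1 network **tie-free** if two conditions hold for every four taxa: their CFs are not all equal, and their CFs are distinct whenever the induced network has a 4-cycle.

For any fixed number of classes, mixtures are tie-free outside a set of measure zero. Indeed, each excluded equality is analytic in the parameters and weights. It fails for suitable identical classes, by Lemma 1(b) or by taking a long internal edge.

A mixture **imitates** a parameter point if their CFs agree for every four genes, including genes from the same taxon.

**Theorem 1.** *Let $\mathcal N^+$ and $\mathcal M^+$ be binary level-1 networks on $X$.*

*(a) If tie-free mixtures on them have the same CFs for all sets of four taxa, then $\widetilde{\mathcal N}=\widetilde{\mathcal M}$.*

*Conversely, suppose $\widetilde{\mathcal N}=\widetilde{\mathcal M}$, and start from any parameters on $\mathcal N^\circ$.*

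*(b) Let $\eta>0$, and multiply the lengths in all 3- and 4-cycles by a sufficiently small $\varepsilon>0$. Every parameter point in a neighborhood of the result is imitated by a finite mixture on $\mathcal M^+$ of spread at most $\eta$.*

*(c) Alternatively, leave the cycles unchanged and add a sufficiently large constant to the length of every cut edge. Every parameter point in a neighborhood of the result is imitated by a finite mixture on $\mathcal M^+$.*

*In particular, the two networks carry tie-free mixtures with equal CFs if and only if $\widetilde{\mathcal N}=\widetilde{\mathcal M}$.*

*Proof.* (a) The strict inequalities in Lemma 1(b) and the equality in Lemma 1(c) survive averaging. For a tie-free mixture, three distinct CFs therefore indicate a 4-cycle, and the smallest gives its circular order. Otherwise exactly two CFs are equal, and the third gives the quartet tree. Lemma 1(d) now applies.

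(b) Each piece $P$ of $\mathcal N^\circ$ corresponds to a piece $P'$ of $\mathcal M^\circ$. If they are interchangeable, Proposition 2 gives a finite mixture on $P'$ with the CFs of $P_\varepsilon$. Otherwise their topologies are identical, and we copy the parameters.

Choose the classes of different pieces independently. Give each cut edge the sum of the lengths of its two stubs. This defines a finite mixture on $\mathcal M^\circ$.

The case of Proposition 1 that applies to four genes is the same on both networks. Cases 1 and 2 give equal CFs immediately. In case 3, independence gives
$$\mathbb E\prod_{P'}z_{P'}=\prod_{P'}\mathbb E\,z_{P'}=\prod_P z_{P_\varepsilon}.$$

Lift the classes to $\mathcal M^+$ by Lemma 3. The cut edge lengths can be confined to any neighborhood of their original values, independently of $\varepsilon$. By continuity of the lift, applying Proposition 2 with a small enough $\eta'\le\eta$ gives spread at most $\eta$. Since Proposition 2 provides interior points, the construction also works for all nearby parameters.

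(c) Use Proposition 3 in the same construction.

For the last statement, choose a tie-free point in one of these neighborhoods. Any mixture on $\mathcal M^+$ imitating it is tie-free as well. ∎

Linear equalities and inequalities are preserved by averaging. This gives a limit on the method of [4] in the original model.

**Corollary 1.** *Let $\mathcal N^+$ and $\mathcal M^+$ be binary level-1 networks with $\widetilde{\mathcal N}=\widetilde{\mathcal M}$. On a nonempty open subset of $\Theta(\mathcal N^+)$, the CFs satisfy every affine equality and every affine inequality, strict or not, that holds throughout $\Theta(\mathcal M^+)$.*

## 7 Further results on 2-cycles

### 7.1 An edge as a mixture of 2-cycles

Fix a finite set of genes. A state is a forest of rooted binary trees on these genes, with one tree for each lineage. Let $Q$ be the rate matrix that joins each pair of trees at rate 1. An edge of length $t$ has transition matrix $K_t=e^{tQ}$. In a product of matrices, the left factor is nearer the leaves.

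We also use forests whose trees are colored red or blue. The commuting rate matrices $Q_r$ and $Q_b$ join pairs of red trees and pairs of blue trees, respectively. The matrix $C_\gamma$ colors trees independently, red with probability $\gamma$, and $U$ forgets colors. Thus $C_\gamma U=I$, and a 2-cycle with lengths $s,s'$ has transition matrix $C_\gamma e^{sQ_r}e^{s'Q_b}U$.

**Lemma 5.** *For $0<\gamma<1$,*
$$QC_\gamma=\frac{\gamma\delta}{2}\,\partial_\gamma^2C_\gamma+C_\gamma\Big(\frac{Q_r}{\gamma}+\frac{Q_b}{\delta}\Big).$$

*Proof.* Fix a row, indexed by a forest $F$. Consider a column indexed by a forest with $i$ red and $j$ blue trees. If this is a coloring of $F$, the required identity is
$$-\binom{i+j}2\gamma^i\delta^j=\frac{\gamma\delta}2\,\partial_\gamma^2(\gamma^i\delta^j)-\Big(\frac1\gamma\binom i2+\frac1\delta\binom j2\Big)\gamma^i\delta^j .$$
It follows by differentiation, using $\binom{i+j}2=\binom i2+\binom j2+ij$.

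If the column arises by joining two trees of $F$, the left side is $\gamma^i\delta^j$. The right side is $\gamma^{i+1}\delta^j/\gamma$ or $\gamma^i\delta^{j+1}/\delta$, according to the color of the joined tree. All other entries vanish. ∎

Let $\Gamma$ be the Wright–Fisher diffusion $d\Gamma=\sqrt{\Gamma(1-\Gamma)}\,dW$, started at $p$ and absorbed at 0 and 1. Put
$$S_t=\int_0^t\frac{du}{\Gamma_u},\qquad S'_t=\int_0^t\frac{du}{1-\Gamma_u},\qquad G_t=C_{\Gamma_t}e^{S_tQ_r}e^{S'_tQ_b}.$$
Exponentials at infinite lengths are understood as limits.

**Proposition 4.** *Let $0<\tau'\le\tau$.*

*(a) Suppose $0<\alpha<p<1-\alpha$. Let $\sigma$ be the minimum of $\tau'$ and the exit time of $\Gamma$ from $(\alpha,1-\alpha)$. Then $\mathbb E[K_{\tau-\sigma}G_\sigma]=K_\tau C_p$.*

*(b) For every $p\in[0,1]$, $\mathbb E[G_\tau]=K_\tau C_p$.*

*Proof.* By Itô's formula, the drift of $K_{\tau-t}G_t$ before time $\sigma$ is
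$$K_{\tau-t}\Big[-QC_\gamma+\frac{\gamma\delta}2\partial_\gamma^2C_\gamma+C_\gamma\Big(\frac{Q_r}\gamma+\frac{Q_b}\delta\Big)\Big]_{\gamma=\Gamma_t}e^{S_tQ_r}e^{S'_tQ_b}.$$
This is zero by Lemma 5. The process takes values in stochastic matrices, so it is a bounded martingale. This proves (a).

For (b), note that $C_0e^{sQ_r}=C_0$ and $K_tC_0=C_0e^{tQ_b}$, with symmetric identities for $C_1$. These settle $p\in\{0,1\}$. They also show that $K_{\tau-\zeta}G_\zeta=G_\tau$ if absorption occurs at a time $\zeta\le\tau$. Now take $\tau'=\tau$ in (a), let $\alpha\to0$, and use bounded convergence. ∎

Part (a), with $p=1/2$, $\alpha=1/4$ and $\sigma$ capped at $\tau/3$, gives
$$K_\tau=\mathbb E\big[K_{2\tau/3-\sigma}\,(G_\sigma U)\,K_{\tau/3}\big].\tag{1}$$
The right side describes a 2-cycle between two edges. Almost surely, all its lengths are positive and finite and its hybridization parameter lies in $[1/4,3/4]$. The law of these parameters does not depend on the number of genes.

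### 7.2 Rooted gene trees

We next show that nothing else can be hidden in a level-1 network. The value of sampling several genes below a hybrid node was pointed out in [17].

Up to 2-cycles, the rooted network induced on taxa $a,b$ is a cherry or a triangle. Write $a\to b$ if it is a triangle with $a$ below the hybrid node. Sample $A,A'$ from $a$ and $B,B'$ from $b$, and define
$$D(a,b)=\Pr\big[(((A,B),B'),A')\big]-\Pr\big[(((A,B),A'),B')\big].$$

**Lemma 6.** *For every mixture on a level-1 network, $a\to b$ if and only if $D(a,b)>0$.*

*Proof.* Since $D(b,a)=-D(a,b)$, it suffices to show for fixed parameters that $D=0$ for a cherry and $D>0$ when $a\to b$. Both gene trees have $\{A,B\}$ as their only cherry, and exchanging $A'$ with $B'$ swaps them. Exchangeability thus gives $D=0$ for a cherry.

Suppose $a\to b$, and condition on no coalescence below the triangle, as both trees require. Let $e$ be the edge of the triangle traversed by $B$ and $B'$.

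If $A$ and $A'$ both choose the route through $e$, the contribution to $D$ is zero by exchangeability. If $A$ avoids $e$, both trees require all four lineages to reach the top of the triangle separately. The contribution is again zero.

Finally, suppose $A$ enters $e$ and $A'$ does not. If at most one coalescence occurs in $e$, either tree requires $A'$ and $B'$ to reach the top uncoalesced, where they are exchangeable. If two occur, the second tree is impossible and the first has positive probability. Hence $D>0$. ∎

**Theorem 2.** *For binary level-1 networks $\mathcal N^+$ and $\mathcal M^+$ on $X$, the following are equivalent.*

1. $\mathcal N^\flat=\mathcal M^\flat$.
2. *They carry mixtures whose rooted gene tree distributions agree for every finite sample.*
3. *They carry mixtures whose rooted gene tree distributions agree for all samples of at most four genes, with at most two per taxon.*

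*Moreover, for any parameters on $\mathcal N^\flat$, one mixture on $\mathcal N^+$ reproduces their rooted gene tree distribution for all samples simultaneously.*

*Proof.* Start with any parameters on $\mathcal N^\flat$. Insert the 2-cycles of $\mathcal N^+$ one at a time, applying (1) conditionally on the current parameters. Above the root, apply (1) to a finite initial segment of the infinite edge. This proves the last statement and shows that 1 implies 2. Clearly 2 implies 3.

Assume 3. A binary level-1 network rooted at its MRCA and without parallel edges is determined by its trinets [9, 10]. These are its induced three-taxon networks, reduced by the operation $\flat$. It suffices to show that the trinets of the two networks agree.

By Lemma 6, the networks have the same relation $\to$. They also have the same rooted triple probabilities. These equal the CFs obtained by attaching an outgroup above the root: in either setting, a coalescence below the root decides the outcome, and otherwise the three outcomes are equally likely. Lemma 1 therefore applies, and its inequalities and equalities for individual trinets survive mixing. There are two kinds of trinet.

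*First kind: one cycle separates all three taxa.* The taxon below the hybrid node is the only one with an outgoing arrow. One triple $ab|c$ is strictly least probable, and $c$ is then attached opposite the top of the cycle. These data determine the trinet.

*Second kind: some cut edge lies above exactly two taxa $a,b$.* This pair and the relation $\to$ determine the trinet. The triples $ac|b$ and $bc|a$ are equally probable. The triple $ab|c$ is strictly more probable unless $a\to c$ and $b\to c$.

If a trinet of the second kind has a strictly least probable triple, then two taxa have outgoing arrows. So the two kinds cannot be confused. If trinets of the second kind with pairs $\{a,b\}$ and $\{a,c\}$ gave the same data, all three triples would be equally probable. This would force both $b\to c$ and $c\to b$, which is impossible. Hence the trinets agree. ∎

### 7.3 Beyond level-1 networks

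Given a rooted binary tree $T$ on $X$, take a red and a blue copy and join their roots to a new root. Identify the two copies of each leaf to form a hybrid node, and attach the taxon below it. Call the result $T^{(2)}$. All its cut edges are pendant.

**Theorem 3.** *For any edge lengths on $T$ and any finite sample, some finite mixture on $T^{(2)}$ has the same rooted gene tree distribution as $T$.*

*Proof.* Let $\widehat T$ be $T$ with its pendant edges halved and an edge of length 1 added above the root. Run $\Gamma$ down $\widehat T$ from $p=1/2$, continuing with conditionally independent copies at each branching.

Give the two copies of each edge the lengths $\int du/\Gamma_u$ and $\int du/(1-\Gamma_u)$ along that edge. Use the values of $\Gamma$ at the leaves as hybridization parameters. Give the pendant edges of $T^{(2)}$ the remaining half-lengths. This defines a random parameter point $\theta$, possibly on the boundary of the parameter space. The gene tree distribution $\Phi(\theta)$ is polynomial in edge probabilities and hybridization parameters, so it extends to the boundary.

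We claim the following for every edge of $\widehat T$. Given that $\Gamma=p$ at its top, the colored forest reaching the tops of its two copies has the law of the corresponding forest on $T$, colored by $C_p$.

For a pendant edge, this is Proposition 4(b). For another edge, condition on the path of $\Gamma$ along it, ending at $\gamma$. By induction and independence, the forest entering its copies has the law of the forest on $T$ colored by $C_\gamma$. Proposition 4(b) again gives the claim. Forgetting colors at the root shows that the distribution $\Phi_T$ on $T$ equals $\mathbb E\,\Phi(\theta)$.

It remains to avoid the boundary. Let $\Theta'\subset\Theta(T^{(2)})$ be the slice with the chosen pendant lengths, and suppose $\Phi_T\notin\operatorname{conv}\Phi(\Theta')$. By proper separation of convex sets, there is an affine function $f$ with $f\circ\Phi\ge0$ on $\Theta'$ and $f(\Phi_T)\le0$, such that these values are not all zero. Taking expectations gives $f(\Phi_T)=0$ and $f(\Phi(\theta))=0$ almost surely.

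Let $g:\widehat T\to(0,1)$ be continuous, with value $1/2$ at the top. The diffusion is nondegenerate on $(0,1)$, so it stays in any given uniform neighborhood of $g$ with positive probability. Hence $f\circ\Phi$ vanishes at the parameter point $\theta(g)$ defined by $g$.

Choose $g$ nonconstant on every edge. A perturbation $\varphi$ supported inside one edge changes only the lengths of its two copies, with derivative
$$\Big(-\int\varphi\, g^{-2},\ \int\varphi\,(1-g)^{-2}\Big).$$
This derivative is onto $\mathbb R^2$, because $g^{-2}$ and $(1-g)^{-2}$ are linearly independent there. The values at the leaves can also be varied freely. The points $\theta(g)$ therefore cover an open subset of $\Theta'$. Thus the polynomial $f\circ\Phi$ vanishes on all of $\Theta'$, a contradiction. ∎

### 7.4 Fixed parameters

For up to four lineages, several 2-cycles in succession can take the place of the mixture in (1).

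**Theorem 4.** *For every $\tau>0$, there is a chain of four 2-cycles and five edges, with fixed positive lengths and all hybridization parameters $1/2$, that acts on at most four lineages exactly as an edge of length $\tau$. Substituting it for a cut edge of that length changes no rooted gene tree probability on four genes and no unrooted gene tree probability on five.*

*Proof.* For a chain with transition matrix $H$, let $q_k$ be the probability of no coalescence among $k$ lineages. Write $H[F]$ for the probability that four lineages produce the forest $F$, and put
$$\phi=H[(12),(34)]-2H[((12)3),4],$$
$$\psi=\phi+H[((12)(34))]-2H[(((12)3)4)].$$

By exchangeability, the action on four lineages is given by the probabilities of six forest shapes. The numbers $q_4,q_3$ determine those with four and three trees. Then $q_2,\phi$ determine the two shapes with two trees. Finally, $\psi$ and total probability determine the two shapes with one tree. The action on fewer lineages is a marginal of this one.

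An edge of length $\tau$ has $q_k=e^{-\binom k2\tau}$ and $\phi=\psi=0$. Under concatenation, each $q_k$ is multiplicative. Conditioning on the intermediate forest gives
$$\phi(HH')=\phi(H)q_2(H')+q_4(H)\phi(H'),\qquad \psi(HH')=\psi(H)+q_4(H)\psi(H'),\tag{2}$$
since the terms with exactly one coalescence in $H$ cancel.

*One cycle.* Take $\gamma=1/2$ and edge probabilities $x,y=1-2\varepsilon\pm d$, where $d^2=4\varepsilon^3v/3$ and $v>0$. Summing over the routes of the lineages gives
$$q_2=1-\varepsilon,\qquad q_3=\frac{x^3+y^3+3x+3y}{8},\qquad q_4=\frac{x^6+y^6+4x^3+4y^3+6xy}{16}.$$
Three lineages coalesce completely in an edge of probability $x$ with probability $c(x)=1-\frac32x+\frac12x^3$. Hence
$$\phi=\psi=\frac18\Big[(1-x)(1-y)-\frac{c(x)+c(y)}3\Big]=-\frac{\varepsilon^3(v-1)}3+\frac{\varepsilon^4v}3 .$$
All these quantities are polynomials in $\varepsilon$ and $v$. Expanding in $d^2$ gives
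$$\log q_3=\log(1-2\varepsilon)+\log(1-\varepsilon+\varepsilon^2)+\tfrac34(1+\varepsilon)d^2+O(\varepsilon^5),$$
$$\log q_4=2\log(1-2\varepsilon)+2\log(1-\varepsilon)+\log(1+2\varepsilon^2)+3d^2+O(\varepsilon^5).$$
Therefore
$$\kappa_3:=\log\frac{q_3}{q_2^3}=\varepsilon^3(v-1)+O(\varepsilon^4),\qquad \kappa_4:=\log\frac{q_4q_2^6}{q_3^4}=\varepsilon^4(3-4v)+O(\varepsilon^5).$$
Both $\kappa_3$ and $\kappa_4$ are additive under concatenation and vanish on edges.

*Four cycles.* Give cycle $i$ the parameters $(\varepsilon\rho_i,v_i)$, with $\rho_i>0$, and place an edge of length $\tau/5$ below each cycle. Give the top edge length $\tau/5+\sum_i\log(1-\varepsilon\rho_i)$, so that the chain has $q_2=e^{-\tau}$. We must solve $\kappa_3=\phi=\psi=\kappa_4=0$.

Divide the first three equations by $\varepsilon^3$ and the last by $\varepsilon^4$. They then extend analytically to $\varepsilon=0$. Put $\xi_i=\rho_i^3(v_i-1)$ and $t_i=i\tau/5$. By (2), at $\varepsilon=0$ the equations are, up to nonzero factors,
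$$\sum_i\xi_i=0,\qquad \sum_i\xi_ie^{-5t_i}=0,\qquad \sum_i\xi_ie^{-6t_i}=0,\qquad \sum_i(\rho_i^4+4\rho_i\xi_i)=0 .$$

The first three are independent linear equations, since their matrix is a generalized Vandermonde matrix. Choose a nonzero solution $\xi$, which must have a negative entry.

The constraints $\rho_i,v_i>0$ say that $\rho_i>\max(0,-\xi_i)^{1/3}$. At the corner of this region, the fourth sum equals $-3\sum_{\xi_i<0}|\xi_i|^{4/3}<0$. For large $\rho$ it is positive, so it vanishes somewhere in the region.

In the coordinates $(\xi,\rho)$, the derivative of the fourth sum in $\rho_1$ is $4\rho_1^3v_1>0$. The system thus has a Jacobian of rank four. The implicit function theorem gives a solution for every small $\varepsilon>0$, and all lengths are then positive.

For five genes, the only further case is that five distinct lineages enter the chain. There is just one unrooted binary shape on five leaves. By exchangeability, the unrooted gene tree is then uniform, both for the chain and for the edge. ∎

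In particular, every metric species tree has the same quintet CFs as a level-1 network with 2-cycles. We do not know whether chains with fixed parameters can imitate an edge for every finite number of lineages.

## 8 Appendix

*Proof of Lemma 2.* By Lemma 1(a), we may root the network at a point other than $c$. Two sampled genes that coalesce with each other before joining any other lineage determine the quartet.

(a) If the root lies in $\mathcal N_1$, at most one lineage travels through $\mathcal N_2$, and it reaches $c$ unchanged.

If the root lies in $\mathcal N_2$, root the separate network $\mathcal N_1$ at an interior point $c'$ of its pendant edge to $c$. The process below $c'$ is the same in both networks. Either a coalescence there decides the quartet, or at least three genes reach $c'$ separately. In the latter case, exchangeability gives each quartet probability $1/3$ in both networks.

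(b) We may assume that $A,B$ lie in $\mathcal N_1$ and the root lies in $\mathcal N_2$. Let $u$ be the probability that $A,B$ reach $c$ without coalescing. If they coalesce earlier, the quartet is $AB|CD$. Otherwise its conditional law is the one on $\mathcal N_2$, which is symmetric in $A,B$. So $z$ is defined and equals $u\,z_{\mathcal N_2}$.

Now root $\mathcal N_1$ at $c'$ as above, and let $\ell$ be the edge probability between $c'$ and $c$. The pairs $A,B$ and $C,D$ reach $c'$ uncoalesced with probabilities $u/\ell$ and $\ell$, independently. Hence $z_{\mathcal N_1}=u$. ∎
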